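# Corporate Social Responsibility without a Deadline: The Price of an Unknown Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Reward-Opportunity bandit of Ron, Ben-Porat and Shalit, every arm has a quota that depends on the unknown expected rewards, and missing pulls are paid for at a known horizon $T$. We ask how much of a regret guarantee survives when the settlement date is unknown. Fix the number of arms, a transfer cost and a Lipschitz fairness function, and suppose that regret $\tilde O(\sqrt T)$ is achievable for every known horizon. We show that regret $\tilde O(T^{6/11})$ is then achievable for an unknown horizon. With $M$ evenly spaced audits, the expected regret at the worst audit can be kept to $\tilde O(\min\{\sqrt{MT},T^{4/7}\})$. We construct one six-arm policy for which both bounds are tight up to logarithmic factors, so no doubling trick can preserve the $\sqrt T$ rate. We also obtain the tight worst-case exponents for every known-horizon rate $T^\alpha$ with $1/2\le\alpha<2/3$. The price disappears if there are two arms, or if the policy always leaves a fixed fraction of the rounds unpledged.

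## 1 Introduction

Commitments to corporate social responsibility are checked over time. Companies publish periodic reports, regulators inspect them, and programs are sometimes closed early. A guarantee for a single date, known in advance, says little about these events.

Consider a platform that promises each subpopulation a share of its job ads, where the shares depend on response rates that the platform has yet to learn. If the books are examined only in December, it can withhold ads from one subpopulation in January, use them for experiments, and make up the shortfall later. If the books may be examined on any day, the experiment itself can count as a violation.

Ron, Ben-Porat and Shalit [9] model such promises by the *Reward-Opportunity MAB* (R-O MAB). They prove regret $\tilde O(T^{2/3})$ for Lipschitz fairness functions, show that the exponent is optimal in the worst case, and obtain $\tilde O(\sqrt T)$ for special classes. Their algorithms use $T$, and their utility ignores the order of the pulls. In ordinary bandits, knowledge of $T$ is easily removed by restarting with doubled horizons. We show that in R-O MAB it can be worth a polynomial factor, and we determine the largest possible factor.

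### 1.1 Our Contribution

Fix the number of arms, the transfer cost and a Lipschitz fairness function. Suppose that the minimax regret for a known horizon is $\tilde O(T^\alpha)$, where $1/2\le\alpha<2/3$. Define

$$\beta=\frac{2+2\alpha}{7-3\alpha},\qquad \gamma=\frac{2}{5-3\alpha},\qquad\text{so that }\ \alpha<\beta<\gamma<\tfrac23 .$$

We establish the following rates, up to logarithmic factors.

| Regret is measured at | Rate | For $\alpha=1/2$ |
|---|---|---|
| a known horizon | $T^\alpha$ | $\sqrt T$ |
| an unknown horizon, fixed in advance | $T^\beta$ | $T^{6/11}$ |
| the worst of $M$ evenly spaced audits | $\min\{M^{1-\alpha}T^\alpha,\,T^\gamma\}$ | $\min\{\sqrt{MT},\,T^{4/7}\}$ |

The upper bounds hold for every such policy, by a black-box reduction (Theorem 1). For each $\alpha$, a single six-arm policy, independent of $T$ and $M$, has exactly these three rates (Theorems 2 and 3). For $\alpha=1/2$, the last row says that up to $M=T^{1/7}$ audits, restarting from scratch after every audit is optimal in the worst case.

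The obstacle is circular. Exploration has to borrow rounds from some subpopulation, and only that exploration reveals which subpopulation can spare them. The circle cannot arise with two arms, or when a fixed fraction of the rounds is unpledged. In those cases we recover the known-horizon rate (Proposition 1).

### 1.2 Related Work

The closest work is [9], whose model we adopt. Patil et al. [8] enforce known constant quotas at every round, with $\tilde O(\sqrt T)$ regret and no knowledge of the horizon. Fang, Li and Samorodnitsky [5] give a horizon-free index algorithm for known constant quotas with penalties. Wang et al. [11] let exposure depend on the unknown means, but charge for errors round by round, so nothing can be borrowed and repaid. Our lower bounds show that horizon-free guarantees at the known-horizon rate do not extend to all the policies of [9].

For additive regret, the doubling trick preserves polynomial rates [2], and the classical minimax rate is attained without the horizon [4]. The horizon is known to matter for the tails of the regret [10] and for competitive ratios in online allocation [1]. Choi, Bae and Lee [3] rule out vanishing anytime regret in a scheduling problem, even with known parameters. In R-O MAB with known means, one sequence of pulls is optimal up to $O(1)$ at all horizons, so our separation is purely statistical. We know of no earlier separation of this kind for R-O MAB.

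We use several existing tools: simulation of a black box through reward queues [6], largest-deficit tracking as in [8], a variant of the index of [5], and change of measure at a stopping time [7].

## 2 Model

There are $K$ Bernoulli arms with unknown means $\boldsymbol\mu\in[0,1]^K$. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $N_{i,t}$ count the pulls of arm $i$ by the end of round $t$. A *fairness policy* consists of a transfer cost $\lambda>0$ and a Lipschitz function $f:[0,1]^K\to[0,1]^K$ with $\sum_i f_i\le1$. Both are known. If the process stops at round $t$, the decision-maker collects her rewards and pays $\lambda\sum_i(tf_i(\boldsymbol\mu)-N_{i,t})_+$.

Constants may depend on $K$, the policy and $\alpha$, but not on $\boldsymbol\mu$, $T$ or $M$. The notation $\tilde O$ hides powers of $\log T$.

### 2.1 Optimal Algorithm

As shown in [9], it is optimal to meet the quota of every arm with $\Delta_i\le\lambda$, pay for the other arms, and give the remaining rounds to a best arm. For a count vector $x\ge0$ with $|x|=\sum_ix_i$, the *loss* relative to this allocation is

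$$\ell_{\boldsymbol\mu}(x)=\sum_{i}\Big[\Delta_ix_i+\lambda\big(|x|f_i(\boldsymbol\mu)-x_i\big)_+-\min\{\Delta_i,\lambda\}\,|x|f_i(\boldsymbol\mu)\Big].\tag{1}$$

Every summand is nonnegative. An arm with $\Delta_i\le\lambda$ costs $\Delta_i$ per pull above its quota and $\lambda-\Delta_i$ per pull below it. Put $\mathcal L_t=\ell_{\boldsymbol\mu}(N_{1,t},\dots,N_{K,t})$. Up to an $O(1)$ rounding term, $\mathbb E\mathcal L_T$ is the regret of [9].

We call a probability vector on the arms a *rate*.

**Lemma 1.**

(a) The function $\ell_{\boldsymbol\mu}$ is convex, positively homogeneous, subadditive and $O(1)$-Lipschitz.

(b) For every rate $p$, $|\ell_{\boldsymbol\mu}(p)-\ell_{\boldsymbol\mu'}(p)|=O(\|\boldsymbol\mu-\boldsymbol\mu'\|_1)$.

(c) If a rate $g$ lies coordinatewise between rates $p$ and $p'$, then $\ell_{\boldsymbol\mu}(g)\le\ell_{\boldsymbol\mu}(p)+\ell_{\boldsymbol\mu}(p')$.

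(d) Every rate $p$ can be *tracked*: there is a sequence of pulls whose counts after $s$ rounds are within $K$ of $sp_i$, for all $s$ and $i$.

Full proofs are in Sections A and B.

### 2.2 About the Horizon

We compare three minimax quantities:

$$\mathcal R^{\rm fix}(T)=\inf_{ALG}\sup_{\boldsymbol\mu}\mathbb E\mathcal L_T,\qquad \mathcal R^{\rm any}(T)=\inf_{ALG}\sup_{\boldsymbol\mu}\max_{t\le T}\mathbb E\mathcal L_t,$$

$$\mathcal R^{\rm aud}(T,M)=\inf_{ALG}\sup_{\boldsymbol\mu}\mathbb E\max_{1\le k\le M}\mathcal L_{\lceil kT/M\rceil}\qquad(1\le M\le T).$$

In all three, the algorithm may be randomized and may know $T$ and $M$, which only strengthens the lower bounds. The quantity $\mathcal R^{\rm any}$ describes a horizon that is hidden but does not react to the execution. The quantity $\mathcal R^{\rm aud}$ describes a decision-maker who is judged by her worst report.

## 3 No-Regret Algorithms

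The bound of [9] itself needs no horizon. In epochs of length $D=2^k$, pull each arm $\lceil D^{2/3}\rceil$ times and then track a minimizer of $\ell_{\hat{\boldsymbol\mu}}$. Lemma 1 gives $\mathbb E\max_{t\le T}\mathcal L_t=O(T^{2/3})$. The difficulty is to preserve a *better* rate.

Let $ALG_H$ be an algorithm for the known horizon $H$. Running it directly is unsafe, since its loss midway can be linear in $H$. Algorithm 1 simulates it instead. The samples it asks for are obtained by borrowing rounds from the arms that look cheapest. The loan is taken at a random time, and is repaid as soon as the simulation ends.

**Algorithm 1: Borrow and Repay (one epoch of length $D=2^k$)**

*Input:* integers $n$ and $H$, and the rate $p$ returned by the previous epoch.

1. **Estimate.** Pull every arm $n$ times, and let $\hat{\boldsymbol\mu}$ be the vector of averages.
2. **Wait.** Track $p$ for $U$ rounds, where $U$ is uniform on $\{1,\dots,D/2\}$.
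3. **Borrow.** Start a copy of $ALG_H$ and answer its requests from one queue of rewards per arm. The queues start empty. Whenever the $m$-th request for an arm $j$ finds its queue empty, play a *block*:
   - Choose a rate $g$ minimizing $\ell_{\hat{\boldsymbol\mu}}(g)$, subject to $g_j=\max\{p_j,m/H\}$ and $g_i\le p_i$ for $i\ne j$.
   - Track $g$ for $H$ rounds, pull $j$ another $K$ times, and append all these rewards to the queues.

   Let $g^1,\dots,g^b$ be the rates of the blocks. Let $p'$ be the copy's vector of pull frequencies after its $H$ requests.
4. **Repay.** Track $p+p'-\frac1b\sum_rg^r$ for $bH$ rounds.
5. **Commit.** Track $p'$ until the epoch ends, and return $p'$.

**Theorem 1.** *Fix $K$, a fairness policy and $\alpha\in[1/2,2/3)$, and suppose that $\mathcal R^{\rm fix}(T)=\tilde O(T^\alpha)$. Then*

$$\mathcal R^{\rm any}(T)=\tilde O(T^\beta),\qquad \mathcal R^{\rm aud}(T,M)=\tilde O\big(\min\{M^{1-\alpha}T^\alpha,T^\gamma\}\big).$$

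*The bounds $T^\beta$ and $T^\gamma$ are attained by two tunings of Algorithm 1, neither of which uses $T$ or $M$.*

*Proof sketch.* Each block doubles the supply of the requested arm, so there are $O(\log H)$ blocks. Some feasible $g$ lies between $p$ and $p'$, so by Lemma 1(c) a block is cheap except for the estimation error. Phase 4 cancels that error, because it brings the counts of Phases 3 and 4 to $bH(p+p')$.

The lasting loss is therefore $\tilde O(n+DH^{\alpha-1})$. There is also a temporary loss of $\tilde O(H/\sqrt n)$, which a fixed round sees with probability $\tilde O(H/D)$. Balancing with this probability gives $\beta$, and balancing without it gives $\gamma$. Restarting at every audit gives $M^{1-\alpha}T^\alpha$. ∎

## 4 Lower Bound

Fix $\alpha\in[1/2,2/3)$. We construct a policy with $K=6$ and $\lambda=1/2$.

**Scales.** The mean of arm 1 selects a scale, which lets one policy serve all horizons. With $\delta_0=10^{-3}$, let

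$$\delta=\Big(\delta_0-\big||\mu_1-\tfrac58|-\delta_0\big|\Big)_+,\qquad \theta=\begin{cases}1/3&\mu_1\ge5/8,\\(1+\alpha)/5&\mu_1<5/8.\end{cases}$$

If $\delta=0$, put $f=(1,0,0,0,0,0)$. Otherwise let

$$h=\delta^{-2/(1-\alpha)},\qquad v=\delta^2=h^{\alpha-1},\qquad\varepsilon=h^{-\theta},\qquad\kappa=(h\varepsilon)^{-1/2}.$$

Comparing exponents, and using $3/10\le(1+\alpha)/5\le\theta\le1/3$, gives

$$v\le\kappa\le\varepsilon\le\delta,\qquad h\kappa\ge\varepsilon^{-2},\qquad h^\alpha\ge\delta^{-2}.\tag{2}$$

**Quotas.** Define the center $\nu_2=\nu_3=\frac34-20\delta$, $\nu_4=\nu_5=\frac14+20\delta$, $\nu_6=\frac34$. For $i\ge2$ let $x_i=\mu_i-\nu_i$, and let $d=\max_{i\ge2}|x_i|$. Write $[z]_a=\min\{\max\{z,0\},a\}$. Set

$$\begin{aligned}
f_1&=1-2\varepsilon-6v+u,\qquad u=\min\big\{[vx_6/\kappa]_v,\ [\delta(2\delta-d)]_v\big\},\\
f_2&=v+\big[\min\{x_4,\,x_5,\,2\delta-d\}\big]_\varepsilon,\\
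f_3&=v+\big[\min\{-x_4,\,-x_5,\,2\delta-d\}\big]_\varepsilon,\\
f_4&=v+\tfrac18\big[\min\{\kappa+x_6,\,8\delta-d\}\big]_{2\kappa},\\
f_5&=v+\tfrac18\big[\min\{\kappa-x_6,\,8\delta-d\}\big]_{2\kappa},\\
f_6&=v.
\end{aligned}\tag{3}$$

The terms involving $d$ switch the construction off away from the center. Near the center, the arms play the following roles.

- Arms 2 and 3 are the *lenders*. At most one of them is owed a share of order $\varepsilon$. A decision-maker who does not know which one must cover both, and then has almost no rounds left over.
- Arms 4 and 5 are the *probes*. About $\varepsilon^{-2}$ pulls of either probe identify a lender that can spare rounds. These pulls are expensive unless they fall within the probe's quota.
- Arm 6 is the best arm. About $\kappa^{-2}=h\varepsilon$ pulls of it reveal which probe has the larger quota. They also reveal the term $u$ in the quota of arm 1, and not knowing $u$ costs order $v$ per round.

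**Theorem 2.** *The function (3) is a Lipschitz fairness function. With $\lambda=1/2$, it satisfies $\mathcal R^{\rm fix}(T)=\tilde O(T^\alpha)$.*

*Proof sketch.* If $T$ is at most about $h$, cover both lenders and ignore $u$, at a cost of order $Tv=\tilde O(T^\alpha)$. For larger $T$, first spend $\varepsilon T/4$ rounds on arm 6. Then pull the probe whose quota pays for it, identify a lender, and charge the borrowed rounds to that lender. ∎

**Theorem 3.** *For the same policy and all sufficiently large $T$, uniformly in $1\le M\le T$,*

$$\mathcal R^{\rm any}(T)=\Omega(T^\beta),\qquad\mathcal R^{\rm aud}(T,M)=\Omega\big(\min\{M^{1-\alpha}T^\alpha,T^\gamma\}\big).$$

*In particular, taking $M=1$, $\mathcal R^{\rm fix}(T)=\Omega(T^\alpha)$.*

*Proof sketch.* An algorithm has three options. It can remain ignorant of $u$ and lose order $Tv$. It can pull a probe blindly and risk losing order $\varepsilon^{-2}$. Or it can explore arm 6 first. In the last case, on one of several instances that it cannot yet tell apart, it runs a deficit of order $h\varepsilon$.

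The lenders' shares are of order $\varepsilon$, so this deficit takes order $h$ rounds to build up or to clear. Audits that are less than a small multiple of $h$ apart will catch it. A uniformly random horizon catches it with probability of order $h/T$. The two values of $\theta$ balance the three options in these two cases. ∎

## 5 Discussion

In R-O MAB, improving the exponent $2/3$ for a known horizon always yields an improvement for an unknown horizon. The second improvement can be strictly smaller, and Theorems 1–3 determine the worst case. Random timing accounts for the difference between $\beta$ and $\gamma$: it hides a temporary deficit from a fixed horizon, but not from frequent audits.

Our lower bounds concern a constructed policy, and we do not claim that standard rules such as softmax pay this price. The logarithmic factors, the dependence on $K$, and the worst-case exponents for three to five arms remain open.

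## Broader Impact

An end-of-period guarantee can conceal long stretches in which a subpopulation is underserved. Interim audits expose such stretches, but can make learning more expensive. By Proposition 1, a board can avoid the polynomial extra cost by leaving a fixed fraction of the opportunities unpledged. Whether the smaller pledges are acceptable is a question for the affected groups.

## A Omitted Proofs

### A.1 Properties of the Loss

*Proof of Lemma 1.* Parts (a) and (b) follow from (1), since $f$ and the gaps are bounded Lipschitz functions of $\boldsymbol\mu$.

On rates, the $i$-th summand of (1) is a nonnegative convex function of the $i$-th coordinate alone. Its value at $g_i$ is therefore at most the sum of its values at $p_i$ and $p_i'$. This proves (c).

For (d), in round $s$ pull an arm maximizing $sp_i-N_{i,s-1}$. These numbers sum to 1, so the maximum is positive. By induction, $N_{i,s}\le sp_i+1$ for all $i$. The counts sum to $s$, so also $N_{i,s}\ge sp_i-K$. ∎

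### A.2 Regret of Borrow and Repay

*Proof of Theorem 1.* Write $\ell=\ell_{\boldsymbol\mu}$, and choose $ALG_H$ with expected loss $\tilde O(H^\alpha)$ on every instance.

Fix an epoch, and let each phase draw from its own independent reward streams, one per arm. The copy reads the streams of Phase 3 in order. Hence $p'$ is distributed as the pull frequencies of $ALG_H$ on $\boldsymbol\mu$, and

$$\mathbb E\,\ell(p')=\tilde O(H^{\alpha-1}).$$

Moreover, $U$ is independent of $p$, $p'$, $\hat{\boldsymbol\mu}$ and the blocks. Let $\xi=\sup_g|\ell_{\hat{\boldsymbol\mu}}(g)-\ell(g)|$, where $g$ ranges over rates. By Lemma 1(b), $\mathbb E\xi=O(n^{-1/2})$.

**Length of the loan.** A block triggered by the $m$-th request for arm $j$ supplies at least $m$ new rewards of $j$. The next block for $j$ is therefore triggered by request $2m$ or later. Hence $1\le b\le K(1+\log_2H)$, and Phases 3 and 4 last $O(H\log H)$ rounds.

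In both tunings below, $n$ and $H$ are powers of $D$ with exponents smaller than 1. So the phases fit into all but finitely many epochs. In those first epochs, pull arbitrarily and return the uniform rate. They and the first regular epoch cost $O(1)$. In every later epoch, $\mathbb E\,\ell(p)=\tilde O(H^{\alpha-1})$ as well.

**Cost of a block.** Consider a block for the $m$-th request of arm $j$. The copy requests $j$ at least $m$ times in total, so $p'_j\ge m/H$. Thus

$$g_i\le\max\{p_i,p'_i\}\quad\text{for all }i.\tag{4}$$

In particular, the vector tracked in Phase 4 is a rate.

Let $y=(m/H-p_j)_+$. Then $y\le\sum_i(p'_i-p_i)_+=\sum_i(p_i-p'_i)_+$. Starting from $p$, we can therefore add $y$ to coordinate $j$ and remove a total of $y$ from the coordinates with $p_i>p'_i$, without taking any of them below $p'_i$. The resulting rate $g^\circ$ is feasible for the block and lies between $p$ and $p'$. By the choice of $g$ and Lemma 1(c),

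$$\ell(g)\le\ell(g^\circ)+2\xi\le\ell(p)+\ell(p')+2\xi.\tag{5}$$

**Cost of a prefix.** Replace each tracked stretch by its exact fractional counts, and ignore the $K$ extra pulls per block. This changes the loss of any prefix of the epoch by $O(\log D)$.

Consider the counts accumulated since the start of Phase 3. During Phase 3, their loss is at most $bH(\ell(p)+\ell(p')+2\xi)$, by (5) and subadditivity. At the end of Phase 4 they equal $bH(p+p')$, whose loss is at most $bH(\ell(p)+\ell(p'))$. During Phase 4 they move along a line segment, so by convexity the first bound still applies.

Adding the other phases, every prefix of the epoch has loss at most

$$O(n+\log D)+D\big(\ell(p)+\ell(p')\big)+2bH\xi\cdot\mathbf 1\{\text{the prefix ends in Phase 3 or 4}\}.\tag{6}$$

By subadditivity, $\mathcal L_t$ is at most the sum of these bounds over the epochs started by round $t$.

**Unknown horizon.** Fix $t$. The indicator in (6) can be nonzero only in the epoch containing $t$. Given everything except $U$, it is nonzero with probability $O(H\log H/D)$. Each epoch therefore contributes

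$$\tilde O\Big(n+DH^{\alpha-1}+\frac{H^2}{D\sqrt n}\Big)$$

in expectation. With $H=\lceil D^{5/(7-3\alpha)}\rceil$ and $n=\lceil D^\beta\rceil$, all three terms are of order $D^\beta$. Summing over epochs gives $\mathbb E\mathcal L_t=\tilde O(t^\beta)$.

**Audits.** Replace the indicator by 1. The bound then holds for all prefixes simultaneously, and its expectation is $\tilde O(n+DH^{\alpha-1}+H/\sqrt n)$. With $H=\lceil D^{3/(5-3\alpha)}\rceil$ and $n=\lceil D^\gamma\rceil$, we obtain $\mathbb E\max_{t\le T}\mathcal L_t=\tilde O(T^\gamma)$.

Alternatively, run a fresh known-horizon algorithm between consecutive audits. By subadditivity, every audited loss is at most the sum of the $M$ period losses. This sum has expectation $M\cdot\tilde O((T/M)^\alpha)$. ∎

### A.3 Completing an Execution with Known Quotas

Let $r(n)=\sqrt{2\log T/n}$, with $r(0)=\infty$. The *clean event* is that, for every arm and every $n\le T$, the average of its first $n$ rewards is within $r(n)$ of its mean. By Hoeffding's inequality, it fails with probability $O(T^{-3})$.

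**Lemma 2.** *Suppose the loss is computed with a known vector $\varphi\ge0$, $\sum_i\varphi_i\le1$, in place of $f(\boldsymbol\mu)$, and that each arm $i$ has already been pulled $N'_i$ times. There is a rule that completes the $T$ rounds and, on the clean event, has loss*

$$\tilde O(\sqrt T)+O\Big(\sum_i(\Delta_i-\lambda)_+N'_i+\sum_i(N'_i-T\varphi_i)_+\Big).$$

*Proof.* Round each $T\varphi_i$ down to an integer $Q_i$, at a cost of $O(1)$.

We first build a comparison allocation. Start from the optimal one. Give $\min\{N_i',Q_i\}$ pulls to each arm with $\Delta_i>\lambda$, taking them from the best arm's surplus at a cost of $\Delta_i-\lambda$ each. Then move at most $\sum_i(N'_i-Q_i)_+$ pulls, at a cost of $O(1)$ each, to reach an allocation $N^*\ge N'$. Its loss is within the stated bound.

The rule pulls an arm maximizing $\hat\mu_i+r(N_i)+\lambda\mathbf 1\{N_i<Q_i\}$, where $N_i$ is the current count. The utility of pull number $n+1$ of arm $i$ is $w_i(n)=\mu_i+\lambda\mathbf 1\{n<Q_i\}$, which is nonincreasing in $n$.

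Now let $N$ denote the final counts, and suppose that $N_j>N_j^*$ and $N_i<N_i^*$. The rule chose the last pull of $j$, so

$$w_j(N_j-1)+2r(N_j-1)\ge w_i(N_i).$$

Pair the surplus pulls with the missing pulls. By monotonicity of $w$, the utility of $N$ falls short of that of $N^*$ by at most $\sum_jN_j\min\{1+\lambda,2r(N_j-1)\}=\tilde O(\sqrt T)$, where the sum is over arms with a surplus. ∎

### A.4 The Construction with a Known Horizon

*Proof of Theorem 2.*

**Validity.** All quotas are nonnegative, and $f_1\ge0.99$. At most one of $f_2,f_3$ exceeds $v$, and $[\kappa+z]_{2\kappa}+[\kappa-z]_{2\kappa}=2\kappa$ for every $z$. Hence

$$f_1\le1-2\varepsilon-5v,\qquad f_2+f_3\le2v+\varepsilon,\qquad f_4+f_5\le2v+\kappa/4,\tag{7}$$

and the quotas sum to at most 1.

On each side of $\mu_1=5/8$, the numbers $\varepsilon,\kappa,v$ are powers of $\delta$ with exponents at least 1. The map $(z,a)\mapsto[z]_a$ is Lipschitz. The only remaining term is $[vx_6/\kappa]_v$. Here $v/\kappa=\delta^q$ with $0\le q\le1$. On the region $0<x_6<\kappa$, its partial derivatives in $x_6$ and $\delta$ are at most $1$ and $qv/\delta\le1$. Elsewhere it equals $0$ or $v$. Finally, $f$ is continuous where $\delta=0$. So $f$ is Lipschitz.

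For the regret bound, let $T$ be large and work on the clean event.

**Step 1: learning the scale.** Pull arm 1 $\lceil\sqrt T\rceil$ times. If its average is below $9/16$, then $\delta=0$, the quotas are known, and Lemma 2 gives loss $\tilde O(\sqrt T)$. Otherwise $\mu_1\ge1/2$, so $\Delta_1\le\lambda$. Continue until arm 1 has $\lfloor T/2\rfloor$ pulls, which is within its quota. Let $\hat\mu_1$ be the average, and put

$$\varphi=f(\hat\mu_1,\mu_2,\dots,\mu_6).$$

Using $\varphi$ instead of $f(\boldsymbol\mu)$ in (1), while keeping the true gaps, changes the loss by $\tilde O(\sqrt T)$. We do so from now on. Accordingly, $\delta,\theta,h,\varepsilon,\kappa,v$ and $\nu$ are evaluated at $\hat\mu_1$ and are known.

If $\delta=0$, apply Lemma 2. Otherwise $|\mu_1-5/8|\le1/16$, so $\mu^*\le3/4+d$. It follows that

$$\Delta_i-\lambda\le2d-20\delta\quad(i\ge2),\qquad \max\{\Delta_2,\ \Delta_3,\ \lambda-\Delta_4,\ \lambda-\Delta_5\}\le20\delta+2d.\tag{8}$$

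If $d\ge8\delta$, then $\varphi$ is the known vector $(1-2\varepsilon-6v,v,v,v,v,v)$. Let $\Lambda=256\log T$. Below, hats denote plug-in estimates.

**Step 2: short horizons, $T\le\Lambda h$.** Here $Tv=\tilde O(T^\alpha)$ and $\varepsilon=\tilde O(T^{-3/10})$. Pull each of the arms $2,\dots,6$ exactly $n=\lceil\sqrt T\rceil$ times. If $\hat d-r(n)>8\delta$, the quotas are known, and Lemma 2 gives loss $\tilde O(\sqrt T)$.

Otherwise $d\le8\delta+\tilde O(T^{-1/4})$. Finish with counts within $O(\sqrt T)$ of $T(1-2\varepsilon,\varepsilon,\varepsilon,0,0,0)$. Per round, arms 1 and 6 lose $O(v)$. By (8), each lender and each probe loses $O(v+\varepsilon(\delta+d))$. Since $\varepsilon\delta\le v$, the total is

$$O(Tv+\sqrt T)+\tilde O(\varepsilon T^{3/4})=\tilde O(T^\alpha).$$

**Step 3: long horizons, $T>\Lambda h$.** Let $n_1=\lfloor Tv\rfloor$ and $\eta=r(n_1)$. By (2), $Tv>\Lambda\delta^{-2}$. Therefore

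$$\eta\le\delta/8,\qquad\delta\eta T\le2\sqrt{T\log T}.\tag{9}$$

Pull arms $2,\dots,6$ in sweeps, at most $n_1$ times each. All these pulls are within the quotas. Stop after sweep $n$ if $\hat d-r(n)>8\delta$.

Suppose we stop. The quotas are then known. If $n\ge2$, the preceding test failed, so $d\le8\delta+2r(n-1)$. By (8), $(\Delta_i-\lambda)_+n\le4nr(n-1)=\tilde O(\sqrt T)$. The case $n=1$ costs $O(1)$. Lemma 2 now gives loss $\tilde O(\sqrt T)$.

Suppose we do not stop. Then $d\le10\delta$. So arm 6 is optimal, every gap is at most $\lambda$, and the maximum in (8) is at most $40\delta$. Record the current estimates $\hat d,\hat\varphi_2,\dots,\hat\varphi_5$. Each has error at most $\eta$.

We next find numbers $a_1,a_2,a_3$ such that

$$\begin{gathered}1-2\varepsilon-6v\le a_1\le1-2\varepsilon-5v,\qquad T|a_1-\varphi_1|=\tilde O(T^\alpha),\\ \varphi_i\le a_i\le\varphi_i+2\eta\quad(i=2,3),\qquad a_2+a_3\le2v+\varepsilon.\end{gathered}\tag{10}$$

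If $\hat d>3\delta$, then $d>2\delta$, and we take the exact values $a_1=1-2\varepsilon-6v$ and $a_2=a_3=v$. Otherwise $d\le4\delta$, so $8\delta-d\ge2\kappa$, and we explore further.

*Exploring arm 6.* Pull it $m=\lfloor\varepsilon T/4\rfloor$ more times. Since $m\ge\Lambda\kappa^{-2}/8$, the new estimate $\tilde x_6$ has error at most $r(m)\le\kappa/4$. Compute $a_1$ from the formula for $f_1$, using $\tilde x_6$ and $\hat d$. Then

$$T|a_1-\varphi_1|\le T\frac v\kappa r(m)+T\delta\eta\le\big(4h^{\alpha-1/2}+2\big)\sqrt{T\log T}=\tilde O(T^\alpha).$$

*Exploring a probe.* Let $k=4$ if $\tilde x_6\ge0$, and $k=5$ otherwise. By (3), $\varphi_k\ge v+\kappa/16$. So we may pull arm $k$ another $\lfloor\kappa T/16\rfloor$ times within its quota. By (2), this number is at least $\Lambda\varepsilon^{-2}/32$, so the new estimate $\tilde x_k$ has error at most $\varepsilon/2$. Put

$$a_2=\min\big\{\hat\varphi_2+\eta,\ v+[\varepsilon/2+\tilde x_k]_\varepsilon\big\},\qquad a_3=\min\big\{\hat\varphi_3+\eta,\ v+[\varepsilon/2-\tilde x_k]_\varepsilon\big\}.$$

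Both entries of each minimum are upper bounds on the corresponding quota, and the two brackets sum to $\varepsilon$. This proves (10).

**Step 4: settling, after Step 3.** Bring each arm $i\le3$ to $\lfloor Ta_i\rfloor$ pulls. Bring each probe up to $\lfloor T(\hat\varphi_i-\eta)\rfloor$ pulls, if it has fewer. Give all remaining rounds to arm 6.

No probe exceeds its quota. By (7) and (10), arms $1,\dots,5$ use at most $T(1-v-3\varepsilon/4)$ rounds in total. Arm 6 has so far used at most $T(v+\varepsilon/4)$. The plan is therefore feasible, and arm 6 meets its quota and contributes no loss.

Arm 1 loses $\tilde O(T^\alpha)$. Each lender is at most $2\eta T$ pulls above its quota, and each probe is at most $2\eta T$ pulls below its quota, up to rounding. Each such pull costs at most $40\delta$. By (9), these four arms lose $\tilde O(\sqrt T)$.

Off the clean event, the algorithm simply stops at round $T$, and this case adds $O(1)$ to the expected loss. ∎

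### A.5 Lower Bound

For either value of $\theta$, every sufficiently large $h$ is produced by some value of $\mu_1$.

**Lemma 3.** *There is a constant $c\in(0,1)$ with the following property. Fix either value of $\theta$, a sufficiently large $h$, and integers $1\le T_0\le T$ with $Tv\varepsilon^2\le c$. For every algorithm there is an instance on which one of these two events has probability at least $1/14$:*

*(A) $\mathcal L_{T_0}\ge cT_0v$.*

*(B) For some integer $s\in[1,T_0]$, $\mathcal L_t\ge ch\varepsilon$ in all rounds $t$ with $s\le t\le\min\{s+ch,T\}$.*

*Proof.* Fix $\mu_1$ to produce $\theta$ and $h$. The reference instance has $x_2=\dots=x_6=0$. We use four alternatives, indexed by signs $\sigma$ and $\sigma'$:

$$x_2=x_3=0,\qquad x_4=x_5=\sigma\varepsilon,\qquad x_6=\sigma'\kappa.$$

All four have $d=\varepsilon\le\delta$. By (3), their quotas are as follows.

- The sign $\sigma$ decides which lender has quota $v+\varepsilon$. The other lender has quota $v$.
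- The sign $\sigma'$ decides which probe has quota $v+\kappa/4$. The other probe has quota $v$.
- The sign $\sigma'$ also decides whether $u=v$ or $u=0$.

On these instances, arm 6 is optimal, $\Delta_1\in[0.12,0.13]$, the lenders' gaps are at most $22\delta$, and the probes' gaps lie in $[\lambda-22\delta,\lambda]$. Consequently,

$$10\,\mathcal L_t\ge\max\Big\{|N_{1,t}-tf_1|,\ \max_{i=2,3}(tf_i-N_{i,t}),\ \max_{i=4,5}(N_{i,t}-tf_i)\Big\}.\tag{11}$$

**Change of measure.** Let $n=\lfloor\kappa^{-2}/2000\rfloor$ and $n'=\lfloor\varepsilon^{-2}/2000\rfloor$. For small $c$ and large $h$, we have $n\ge n'\ge100Tv$.

Let $\tau$ be the first round in which arm 6 reaches $n$ pulls or a probe reaches $n'$ pulls. Put $\tau=T_0$ if this does not happen by round $T_0$.

The relative entropy between two laws of the history up to a bounded stopping time is the sum, over the arms, of the expected number of pulls times the relative entropy of one reward [7]. For the means used here, $\mathrm{kl}(z,z')\le6(z-z')^2$. So the relative entropy from the reference to each alternative is at most

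$$6(2n'\varepsilon^2+n\kappa^2)\le0.009.$$

By Pinsker's inequality, the total variation distance is less than $1/14$.

We partition the histories up to $\tau$ into seven events. One of them has reference probability at least $1/7$, and hence probability at least $1/14$ under each alternative. It suffices to show that each event implies (A) or (B) on some alternative.

**Events 1 and 2: no threshold is reached.** Split according to whether $N_{1,T_0}\ge T_0(1-2\varepsilon-\frac{11}2v)$. If so, take an alternative with $u=0$. If not, take one with $u=v$. In both cases (11) gives $\mathcal L_{T_0}\ge T_0v/20$.

**Events 3 and 4: probe $i$ reaches $n'$ pulls.** Take an alternative with $f_i=v$. Then $\mathcal L_{T_0}\ge(n'-T_0v)/10\ge T_0v$.

In the remaining events, $N_{6,\tau}=n$. For $i=2,3$, let $Y_i(t)=\varepsilon t-N_{i,t}$. This quantity increases by at most $\varepsilon$ per round. Let $W=\lfloor n/(8\varepsilon)\rfloor$. Since $\kappa^{-2}=h\varepsilon$, we have $n=\Theta(h\varepsilon)$ and $W=\Theta(h)$.

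**Events 5 and 6: $Y_i(\tau)\ge n/4$ for lender $i$.** If this holds for both lenders, take $i=2$. We have $\tau\ge n/(4\varepsilon)>W$, and $Y_i(t)\ge n/8$ for all $t\in[\tau-W,\tau]$. On an alternative with $f_i=v+\varepsilon$, (11) gives $\mathcal L_t\ge n/80$ throughout this interval.

**Event 7: $Y_2(\tau)<n/4$ and $Y_3(\tau)<n/4$.** Let $\tau\le t\le\min\{\tau+W,T\}$. Whatever the algorithm does after $\tau$, we have $Y_i(t)\le3n/8$ for both lenders. Hence

$$N_{1,t}\le t-N_{2,t}-N_{3,t}-n=(1-2\varepsilon)t+Y_2(t)+Y_3(t)-n\le(1-2\varepsilon)t-n/4.$$

On every alternative, $tf_1-N_{1,t}\ge n/4-6Tv\ge n/8$. So $\mathcal L_t\ge n/80$ throughout this interval.

For sufficiently small $c$, events 1–4 imply (A) and events 5–7 imply (B). ∎

*Proof of Theorem 3.* Let $C$ be a sufficiently large constant.

**Unknown horizon.** Take $\theta=(1+\alpha)/5$, $h=CT^{5/(7-3\alpha)}$ and $T_0=\lfloor T/2\rfloor$. Then

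$$Tv\varepsilon^2=Th^{-(7-3\alpha)/5}\le c,$$

so Lemma 3 applies. In case (A), $\mathbb E\mathcal L_{T_0}=\Omega(Th^{\alpha-1})=\Omega(T^\beta)$.

In case (B), the interval $[s,s+ch]$ lies inside $[1,T]$, because $h=o(T)$. Losses are nonnegative, so

$$\max_{t\le T}\mathbb E\mathcal L_t\ge\frac1T\,\mathbb E\sum_{t\le T}\mathcal L_t\ge\frac{c^2h^2\varepsilon}{14T}=\Omega\Big(\frac{h^{(9-\alpha)/5}}T\Big)=\Omega(T^\beta).$$

**Audits.** Take $\theta=1/3$, $h=C\max\{T/M,\,T^{3/(5-3\alpha)}\}$ and $T_0=T$. Then $Tv\varepsilon^2=Th^{\alpha-5/3}\le c$, so Lemma 3 applies again.

Round $T$ is an audit, and every round is followed by an audit within $2T/M\le ch$ rounds. So the interval in (B) contains an audit. Also $h\varepsilon=\varepsilon^{-2}\ge Tv$. In both cases (A) and (B), the expected worst audited loss is therefore at least

$$\frac{cTv}{14}=\Omega(Th^{\alpha-1})=\Omega\big(\min\{M^{1-\alpha}T^\alpha,T^\gamma\}\big).\qquad∎$$

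## B Special Cases

**Proposition 1.** *Under the assumptions of Theorem 1, suppose that $K=2$, or that there is a constant $\zeta>0$ with $\sum_if_i(\boldsymbol\mu)\le1-\zeta$ for all $\boldsymbol\mu$. Then an algorithm that does not know $T$ achieves $\mathbb E\max_{t\le T}\mathcal L_t=\tilde O(T^\alpha)$ on every instance.*

*Proof.* Run Algorithm 1 with $n=\lceil\sqrt D\rceil$ and $H=\lceil D/\log^2D\rceil$. As long as $b=O(\log H)$, the phases fit into every large epoch. It suffices to prove (5) without the term $2\xi$, since (6) then has expectation $\tilde O(D^\alpha)$.

If $K=2$, the constraints of a block determine $g$. Hence $g=g^\circ$, and Lemma 1(c) applies directly.

In the second case, we change the choice of $g$. Let $i$ maximize $p_i-f_i(\hat{\boldsymbol\mu})$. The maximum is at least $\zeta/K$. For the $m$-th request of arm $j$, obtain $g$ from $p$ by moving

$$\min\{(m/H-p_j)_+,\ \zeta/(2K)\}$$

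from coordinate $i$ to coordinate $j$. If $i=j$, this means $g=p$.

Inequality (4) still holds, and $g_j\ge\min\{m/H,\zeta/(2K)\}$. So each block supplies at least $m$ or at least $\zeta H/(2K)$ new rewards of arm $j$. Thus $b=O(\log H)$.

By Hoeffding's inequality, $\|f(\hat{\boldsymbol\mu})-f(\boldsymbol\mu)\|_\infty\le\zeta/(2K)$ except with probability $O(1/D)$. The exception costs $O(1)$ per epoch in expectation. Outside it, and for $i\ne j$, we have $f_i(\boldsymbol\mu)\le g_i\le p_i$, so the summand of arm $i$ in (1) is no larger at $g$ than at $p$. Every other coordinate of $g$ lies between the corresponding coordinates of $p$ and $p'$. Hence $\ell(g)\le\ell(p)+\ell(p')$, as required. ∎
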